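# Realizing Distances by Programs via Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz measure the closeness of two logic programs by the number $dp$ of generalization steps between them. In this paper we determine which quasi-metric spaces embed isometrically in the space of programs, for any countable language with a predicate symbol and a function symbol of positive arity. They are the countable spaces with values in $\mathbb N\cup\{\infty\}$ in which, from each point, the finite distances are bounded and only finitely many distances are zero. For the symmetric version of $dp$ we also characterize the metric subspaces, and we compute the infimum of the distortions of every countable uniformly discrete metric space. It is at most 2, and it equals 2 for the integers. Single clauses behave differently. Given a function symbol of arity at least two, they realize every finite space whose distances between distinct points are positive integers or $\infty$. However, some countable integer-valued metric spaces do not embed in them with any finite distortion.

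## 1 Introduction

A system that learns logic programs moves among hypotheses ordered by Plotkin's subsumption relation [11]. To guide the search it is useful to know how far apart two hypotheses are. Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [4] introduced the *Learning Operators under Subsumption* (LOS) and took the length of a shortest chain of them as a distance: $dc$ for clauses and $dp$ for programs. They proved the triangle inequality, and they bounded every finite value of $dc$ in terms of the number of variables.

In this paper we ask what other laws these distances obey. More precisely: *which tables of distances can be realized by clauses, and which by programs?* If we only record whether a distance is finite, the answer is classical, since every countable partial order embeds in the homomorphism order of finite graphs [5,6,3]. As far as we know, the quantitative question has not been considered.

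We begin with clauses. If the language has a function symbol of arity at least two, every finite table that satisfies the obvious conditions is realized (Theorem 1). For infinite tables there are further obstructions, which come from Ramsey's theorem (Theorems 2 and 3).

In the second part we turn to programs, where these obstructions disappear and we obtain a complete answer. Apart from countability and integrality, $dp$ has just two laws beyond the quasi-metric axioms: the bound of [4] makes the finite distances from a program bounded, and a program has finitely many subprograms (Theorem 4). We then consider the symmetric distance $dp^*$, also proposed in [4]. We characterize its metric subspaces (Theorem 5), and we show that the distortion needed by a countable uniformly discrete metric space is given by the growth of the diameters of its balls (Theorem 6).

## 2 Preliminaries

We fix a countable first-order language $\mathcal L$ with a predicate symbol $p$ and a function symbol $f$, both of positive arity. We abbreviate $p(t,\dots,t)$ by $p(t)$ and $f(t,\dots,t)$ by $f(t)$. As in [4], $\mathbb C$ is the set of clauses (finite sets of literals) and $\mathbb P$ is the set of programs (non-empty finite sets of non-empty clauses). We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$. A clause is *reduced* if it subsumes none of its proper subsets. A substitution $\theta$ *moves* the variable $x$ if $x\theta\ne x$.

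Let $Pos(L,t)$ be the set of positions of the term $t$ in the literal $L$. A LOS $\{\Delta/x\}$ is given by a variable $x$, a term $t$ and, for each literal $L$, a family $\Delta(L)$ of subsets of $Pos(L,t)$, which must be empty if $x$ occurs in $L$. It maps a clause $D$ to
$$D\{\Delta/x\}=\{L[S\leftarrow x] : L\in D,\ S\in\Delta(L)\},$$
where $L[S\leftarrow x]$ is $L$ with $x$ grafted at the positions in $S$.

Let $\delta(C,D)$ be the least number of LOS which turn $D$ into $C$, or $\infty$ if there is no such chain. This is $dc(D,C)$ in Definition 4 of [4]; we put the more general clause first, as is done there for programs. In this notation, Theorem 7 of [4] gives the following formula, which the reader may take as the definition of $dp$:
$$dp(P,Q)=\max_{D\in Q}\ \min_{C\in P}\ \delta(C,D).\tag{1}$$
In particular, $dp(P,Q)=0$ iff $Q\subseteq P$.

A *quasi-metric* on $X$ is a mapping $d:X\times X\to[0,\infty]$ such that $d(x,x)=0$, $d(x,z)\le d(x,y)+d(y,z)$, and $d(x,y)=d(y,x)=0$ only if $x=y$. Both $\delta$ and $dp$ are quasi-metrics. We put
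$$\delta^*(C,D)=\max\{\delta(C,D),\delta(D,C)\},\qquad dp^*(P,Q)=\max\{dp(P,Q),dp(Q,P)\}.$$
A *metric* is a symmetric quasi-metric with finite values. It is *uniformly discrete* if its non-zero values are bounded away from zero. A mapping $\varphi$ from $(X,d)$ to $(Y,d')$ is an *isometric embedding* if it preserves distances. It has *distortion at most* $K\ge 1$ if there is $\lambda>0$ such that $\lambda d(x,y)\le d'(\varphi x,\varphi y)\le K\lambda d(x,y)$ for all $x,y$.

Let $[H]^k$ be the set of $k$-element subsets of an infinite set $H\subseteq\mathbb N$. We use Ramsey's theorem and its canonical version [2]: for every mapping $w$ defined on $[H]^k$ there are an infinite $H'\subseteq H$ and a set $I\subseteq\{1,\dots,k\}$ such that, for $A,B\in[H']^k$, we have $w(A)=w(B)$ iff $A$ and $B$ have the same $a$-th smallest element for each $a\in I$.

## 3 The Operators as Bindings

We call $\{x/t\}$ *elementary* if $x\notin Var(t)$. The two lemmas of this section are essentially in the outlined proofs of Theorems 2 and 3 of [4]. We prove them in the form that we need.

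**Lemma 1.** *If $C\neq D$, then $\delta(C,D)$ is the least $n\geq1$ such that $C\sigma_1\dots\sigma_n\subseteq D$ for some elementary $\sigma_1,\dots,\sigma_n$, and $\infty$ if there is no such $n$.*

*Proof.* It suffices to show that one LOS turns $D$ into $C$ iff $C\sigma\subseteq D$ for an elementary $\sigma$.

Let $C=D\{\Delta/x\}$, with associated term $t$. If $x\notin Var(t)$, then $C\{x/t\}\subseteq D$. Otherwise $t$ occurs in no literal with $\Delta(L)\ne\emptyset$. Then $C\subseteq D$, and we bind any variable which is not in $C$.

Conversely, let $C\{x/t\}\subseteq D$ with $x\notin Var(t)$. Put $\Delta(L)=\{Pos(M,x): M\in C,\ M\{x/t\}=L\}$. Since $x$ occurs in no $M\{x/t\}$, this defines a LOS, and $D\{\Delta/x\}=C$. ∎

**Lemma 2.** *(a) If $\delta(C,D)\le n$, then $C\theta\subseteq D$ for some $\theta$ which moves at most $n$ variables. Hence $\delta(C,D)\ge|Var(C)-Var(D)|$.*

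*(b) If $C\theta\subseteq D$ and $\theta$ moves at most $k$ variables of $C$, then $\delta(C,D)\le\max\{1,2k\}$.*

*Proof.* Part (a) follows from Lemma 1. For (b), let $x_1,\dots,x_l$ be the variables of $C$ moved by $\theta$. If $l=0$, then $C\subseteq D$. Otherwise take new variables $y_i$ and apply $\{x_1/y_1\}\dots\{x_l/y_l\}\{y_1/x_1\theta\}\dots\{y_l/x_l\theta\}$. ∎

For a program $P$, let $\beta(P)=\max\{1,\,2\max_{C\in P}|Var(C)|\}$. By (1) and Lemma 2(b),
$$dp(P,Q)<\infty\ \Longrightarrow\ dp(P,Q)\le\beta(P).\tag{2}$$

## 4 Realizing Distances by Clauses

Suppose that $\mathcal L$ has a function symbol of arity at least two. By nesting it we can write tuples $\langle t_0,\dots,t_N\rangle$ as terms. For example, let
$$C_1\equiv p(z)\leftarrow p(\langle f(z),v_1,v_2\rangle),\qquad C_2\equiv p(z)\leftarrow p(\langle f^2(z),v_1,v_2\rangle),\ p(\langle f(z),z,z\rangle).$$
The heads force $z$ to stay fixed, so the first component of a tuple works as a label. Hence $\delta(C_1,C_2)=2$ and $\delta(C_2,C_1)=\infty$. In general we reserve some variables for each pair of points.

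**Theorem 1.** *Let $\mathcal L$ have a function symbol of arity at least two. A finite quasi-metric space embeds isometrically in $(\mathbb C,\delta)$ iff all its distances between distinct points lie in $\{1,2,\dots\}\cup\{\infty\}$. The clauses can be taken definite. They can also be taken reduced if no two distinct points are at finite distance in both directions.*

*Proof.* The condition is clearly necessary. Let the points be $1,\dots,n$. Call $e=(i,j)$ an *arc* if $i\neq j$ and $d(i,j)<\infty$, and give it a set $V_e$ of $d(i,j)$ variables. These sets are pairwise disjoint and do not contain $z$. Let $v_1,\dots,v_N$ list their union, and put $A_i=p(\langle f^i(z),v_1,\dots,v_N\rangle)$.

For a walk $W$ along arcs, possibly empty, let $\theta_W$ send the variables of all the arcs of $W$ to $z$. Define the finite clause
$$C_j=\{p(z)\}\cup\{\neg A_i\theta_W : 1\le i\le n,\ W\text{ is a walk from }i\text{ to }j\}.$$
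For an arc $e=(j,k)$ we have $C_j\theta_e\subseteq C_k$, and $\theta_e$ is a product of $d(j,k)$ elementary substitutions. So $\delta(C_j,C_k)\le d(j,k)$.

Conversely, let $C_j\theta\subseteq C_k$. The heads give $z\theta=z$. Since $\neg A_j\in C_j$, we have $A_j\theta=A_i\theta_W$ for a walk $W$ from some $i$ to $k$, and the labels give $i=j$. Thus $\theta$ moves all the variables of the arcs of $W$. Now $W$ contains a path from $j$ to $k$ with no repeated arc. By the triangle inequality, $d(j,k)$ is finite and $\theta$ moves at least $d(j,k)$ variables. Lemma 2(a) gives $\delta(C_j,C_k)\ge d(j,k)$.

Under the last hypothesis, every closed walk is empty. Taking $k=j$ above, $C_j\theta\subseteq C_j$ forces $\theta$ to fix all the variables of $C_j$. So $C_j$ is reduced. ∎

The next two results need no binary function symbol. For the first one, let $X_k$ be $[\mathbb N]^k$ with the metric
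$$\rho(A,B)=\max_n\big|\,|A\cap[0,n]|-|B\cap[0,n]|\,\big|,$$
whose values lie in $\{0,\dots,k\}$. This is a variant of Kalton's interlacing graph [8].

**Theorem 2.** *Every embedding of $X_k$ in $(\mathbb C,\delta^*)$ has distortion at least $k$.*

*Proof.* Let $A\mapsto C_A$ have finite distortion, and let $D$ be one of its values. The numbers $\delta(C_A,D)$ are bounded, so by Lemma 2(a) the numbers $|Var(C_A)|$ are bounded. Moreover, each literal of $C_A$ has an instance in $D$. Hence the clauses $C_A$ fall into finitely many classes up to renaming.

By Ramsey's theorem there are an infinite $H$ and a clause $E$, with variables $y_1,\dots,y_m$, such that for all $A\in[H]^k$
$$C_A=E\{y_1/w_1(A),\dots,y_m/w_m(A)\},$$
where $w_1(A),\dots,w_m(A)$ are distinct variables. After shrinking $H$, each $w_i$ is canonical, with index set $I_i$. Let $J=\{i:I_i=\emptyset\}$, so that $w_i$ is constant for $i\in J$.

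Take blocks $H_1<\dots<H_{2k}$ of $N>m^2$ elements of $H$ each, and choose $h_l\in H_l$ uniformly and independently. Given a $k$-element set $S\subseteq\{1,\dots,2k\}$, put $A=\{h_l:l\in S\}$ and $B=\{h_l:l\notin S\}$. If $i\notin J$ and $B$ is fixed, the equation $w_i(A)=w_j(B)$ determines one of the chosen elements of $A$. So it holds with probability at most $1/N$. The same is true if $j\notin J$. Therefore some choice satisfies
$$w_i(A)=w_j(B)\iff i=j\in J.$$

This condition determines the pair $(C_A,C_B)$ up to a simultaneous renaming of variables. Hence it determines $\delta^*(C_A,C_B)$, independently of $S$. But $\rho(A,B)=1$ when $S$ consists of the odd numbers, and $\rho(A,B)=k$ when $S=\{1,\dots,k\}$. ∎

This proof uses infinitely many generalizations of one clause. One may hope that the difficulty disappears when each point has finitely many points above it, since the proof for orders in [3] starts with that case. It does not.

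**Theorem 3.** *There is a countable quasi-metric space with no isometric embedding in $(\mathbb C,\delta)$, in which distances between distinct points lie in $\{1,\dots,15,\infty\}$ and $\{x:d(x,y)<\infty\}$ is finite for every $y$.*

*Proof.* Consider the digraph with vertices $c_r$ and $(A,r)$, for $r\in\mathbb Z_3$ and $A\in[\mathbb N]^{15}$. Its arcs are $c_r\to(A,r)$ and the *shifts*
$$(\{a_1,\dots,a_{15}\},r)\to(\{a_2,\dots,a_{16}\},r+1),\qquad a_1<\dots<a_{16}.$$
Let $d(x,y)=\infty$ if there is no path from $x$ to $y$. Otherwise let $d(x,y)$ be the minimum of 15 and the length of a shortest path. This is a quasi-metric, and each vertex is reachable from finitely many vertices.

Suppose that $x\mapsto C_x$ is isometric. For each arc $x\to y$, fix an elementary $\sigma$ with $C_x\sigma\subseteq C_y$. Let $V$ be the finite set of variables of the three clauses $C_{c_r}$. Color a shift by the variable which it binds if this variable is in $V$, and by $*$ otherwise. By Ramsey's theorem there is an infinite $H$ such that all the shifts inside $H$ which start at a second coordinate $r$ have the same color $\gamma_r$.

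At most one $\gamma_r$ is $*$. Otherwise $\gamma_r=\gamma_{r+1}=*$ for some $r$. Take a path $c_r\to x_1\to x_2\to x_3$ inside $H$. The product of its three substitutions moves at most one variable of $C_{c_r}$, so $\delta(C_{c_r},C_{x_3})\le2$ by Lemma 2(b). But the second coordinate of $x_3$ is $r+2$, so $d(c_r,x_3)=3$.

Now follow 15 shifts inside $H$, from $x=(\{h_1,\dots,h_{15}\},0)$ to $y=(\{h_{16},\dots,h_{30}\},0)$. The two sets are disjoint, so $d(x,y)=15$. Each value of $r$ is used five times, so these shifts bind at most $5+1+1=7$ distinct variables. Lemma 2(b) gives $\delta(C_x,C_y)\le14$, a contradiction. ∎

## 5 Programs

We now show that programs realize all the spaces of the previous section, and many more.

**Definition 1.** *A quasi-metric space $(X,d)$ is* admissible *if $X$ is countable, $d$ takes values in $\mathbb N\cup\{\infty\}$ and, for every $x\in X$:*

- *the number $b(x)=\sup\{d(x,y):y\in X,\ d(x,y)<\infty\}$ is finite;*
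- *the set $Z(x)=\{y:d(x,y)=0\}$ is finite.*

No uniform bound on $b$ is required. Our programs will be made of very simple clauses. For a non-empty finite set $F$ of positive integers and $m\ge0$, let
$$K(F,m)=\{p(z)\}\cup\{\neg p(f^i(z)):i\in F\}\cup\{\neg p(u_1),\dots,\neg p(u_m)\},$$
where $z,u_1,u_2,\dots$ are fixed distinct variables. The set $F$ decides whether subsumption holds, and the *counter* $m$ decides its cost.

**Lemma 3.** *$K(F,m)\succeq K(G,n)$ iff $F\subseteq G$. In that case,*
$$m-n\le\delta(K(F,m),K(G,n))\le\max\{1,m-n\}.$$

*Proof.* A subsuming substitution fixes $z$, so it requires $F\subseteq G$. Suppose that $F\subseteq G$. If $m\le n$, the first clause is contained in the second. If $m>n$, bind $u_{n+1},\dots,u_m$ to $f^i(z)$ for some $i\in G$. The lower bound follows from Lemma 2(a). ∎

Let $(X,d)$ be admissible, and identify $X$ with an initial segment of $\mathbb N$. The program of a point $x$ can contain clauses for the finitely many earlier points. It cannot list the later points, and it does not know at what distances they will appear. So we give $x$ one clause for each of the distances $0,\dots,b(x)$, and we let each later point select the appropriate one.

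**Definition 2.** *A* mark *is a pair $(w,m)$ with $w\in X$ and $0\le m\le b(w)$. We identify marks with distinct positive integers. By recursion on $w$, define the finite sets*
$$F(w,m)=\{(w,m)\}\ \cup\bigcup_{x<w,\ d(x,w)<\infty}F\big(x,\ \min\{b(x),\,d(x,w)+m\}\big).$$
*For $x\in X$, define the program*
$$Q_x=\{K(F(w,m),\ d(x,w)+m)\ :\ w\le x,\ d(x,w)<\infty,\ 0\le m\le b(w)\}.$$
*We write $D_x$ for the clause $K(F(x,0),0)$ of $Q_x$.*

For example, let $X=\{0,1\}$, $d(0,1)=2$ and $d(1,0)=1$. Number the marks $(0,0),(0,1),(0,2),(1,0),(1,1)$ from 1 to 5. Then
$$Q_0=\{K(\{1\},0),\ K(\{2\},1),\ K(\{3\},2)\},$$
$$Q_1=\{K(\{1\},1),\ K(\{2\},2),\ K(\{3\},3),\ K(\{3,4\},0),\ K(\{3,5\},1)\}.$$
Each clause of $Q_0$ is one step away from a clause of $Q_1$. The clause $D_1=K(\{3,4\},0)$ is subsumed in $Q_0$ only by $K(\{3\},2)$, at cost 2. So $dp(Q_1,Q_0)=1$ and $dp(Q_0,Q_1)=2$.

The minimum with $b(x)$ keeps the programs finite. The next lemma shows that it creates no shortcuts.

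**Lemma 4.** *If $(w,m)$ is a mark and $d(w,y)\le m$, then $d(v,y)\le n$ for every $(v,n)\in F(w,m)$.*

*Proof.* We use induction on $w$. The claim is clear for $(v,n)=(w,m)$. Otherwise $(v,n)\in F(x,m')$, where $x<w$, $d(x,w)<\infty$ and $m'=\min\{b(x),d(x,w)+m\}$. We have $d(x,y)\le d(x,w)+m$. In particular $d(x,y)$ is finite, so it is also at most $b(x)$. Hence $d(x,y)\le m'$, and the induction hypothesis applies. ∎

**Lemma 5.** *For all $x,y\in X$:*

*(a) $\delta(C,D_y)\ge d(x,y)$ for every $C\in Q_x$;*

*(b) $dp(Q_x,Q_y)\le\max\{1,d(x,y)\}$.*

*Proof.* (a) Let $C=K(F(w,m),d(x,w)+m)$. We may assume that $C\succeq D_y$. Then $(w,m)\in F(y,0)$ by Lemma 3. Lemma 4, applied to the mark $(y,0)$, gives $d(w,y)\le m$. By Lemma 3 again,
$$\delta(C,D_y)\ge d(x,w)+m\ge d(x,w)+d(w,y)\ge d(x,y).$$

(b) We may assume that $d(x,y)<\infty$. Let $D=K(F(w,m),d(y,w)+m)$ be a clause of $Q_y$. Then $d(x,w)\le d(x,y)+d(y,w)<\infty$. We choose $C\in Q_x$ as follows.

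- If $w\le x$, take $C=K(F(w,m),d(x,w)+m)$.
- If $w>x$, take $C=K(F(x,m'),m')$, where $m'=\min\{b(x),d(x,w)+m\}$. By Definition 2, $F(x,m')\subseteq F(w,m)$.

In both cases $C\succeq D$, and the counter of $C$ is at most $d(x,w)+m$. It therefore exceeds the counter of $D$ by at most $d(x,w)-d(y,w)\le d(x,y)$. Lemma 3 and (1) finish the proof. ∎

We can now state the main result.

**Theorem 4.** *For a quasi-metric space $(X,d)$, the following are equivalent:*

1. *$(X,d)$ embeds isometrically in $(\mathbb P,dp)$.*
2. *$(X,d)$ has such an embedding whose values are definite programs.*
3. *$(X,d)$ is admissible.*

*Proof.* Clearly 2 implies 1. The space $(\mathbb P,dp)$ is admissible, by (2) and because a program has finitely many subsets. Isometric embeddings are injective, so 1 implies 3.

Assume 3, and define the definite programs $P_x=\bigcup_{x'\in Z(x)}Q_{x'}$. If $d(x,y)=0$, then $Z(y)\subseteq Z(x)$, so $P_y\subseteq P_x$ and $dp(P_x,P_y)=0$.

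Let $d(x,y)\ge1$. For $y'\in Z(y)$ we have $d(x,y')\le d(x,y)$. Since $Q_x\subseteq P_x$, Lemma 5(b) gives $dp(P_x,Q_{y'})\le d(x,y)$. Hence $dp(P_x,P_y)\le d(x,y)$.

For $x'\in Z(x)$ we have $d(x',y)\ge d(x,y)$. So Lemma 5(a) gives $\delta(C,D_y)\ge d(x,y)$ for every $C\in P_x$. Since $D_y\in P_y$, we get $dp(P_x,P_y)\ge d(x,y)$. ∎

*Remark.* Function symbols can be avoided if the language has a predicate $e$ of arity at least two. Repeat its last argument to make it binary, and identify marks with odd primes. Let $K(F,m)$ have head $e(y_{2,0},y_{2,0})$. Let its body consist of the atoms $e(u_i,y_{2,0})$ for $i\le m$, and the cycles $\{e(y_{l,j},y_{l,j+1}):j\in\mathbb Z_l\}$ for $l\in F\cup\{2\}$. A closed walk in the body avoids the $u_i$, so a cycle of prime length can only be mapped to the cycle of the same length. Surplus variables $u_i$ can be bound to $y_{2,1}$. Thus Lemma 3 holds again, and so do Theorem 4 and the results of the next section.

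## 6 Quantifying Distortion among Programs

We now consider $dp^*$. Definite programs at finite distance $dp^*$ have the same immediate consequence operator $T_P$ [4, Theorem 6]. So each embedding constructed in this section takes place among programs with one and the same $T_P$.

The distances $dp^*$ from a program can be unbounded. Nevertheless, (2) leaves a trace: a strong triangle inequality holds up to a constant which depends only on the middle point.

**Proposition 1.** *For all programs $O,P,Q$,*
$$dp^*(P,Q)\le\max\{dp^*(O,P),\,dp^*(O,Q)\}+\beta(O).$$

*Proof.* We may assume that the right side is finite. By (2),
$$dp(P,Q)\le dp(P,O)+dp(O,Q)\le dp^*(O,P)+\beta(O).$$
The same holds with $P$ and $Q$ exchanged. ∎

Let $(X,\rho)$ be a metric space with a base point $o$. We write $|x|=\rho(o,x)$ and $B(R)=\{x:|x|\le R\}$.

**Lemma 6.** *Let $X$ be countable, let $\rho$ be integer-valued and let $c\ge1$ be an integer. There are definite programs $P_x$, for $x\in X$, such that*
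$$dp^*(P_x,P_y)=\min\big\{\rho(x,y),\ \max\{|x|,|y|\}+c\big\}.$$

*Proof.* Put $d(x,y)=\min\{\rho(x,y),|x|+c\}$. We check that $d(x,z)\le d(x,y)+d(y,z)$. This is clear if $d(x,y)=|x|+c$. Otherwise $d(x,y)=\rho(x,y)$, and we use
$$\rho(x,y)+\rho(y,z)\ge\rho(x,z),\qquad \rho(x,y)+|y|+c\ge|x|+c.$$
Moreover $Z(x)=\{x\}$ and $b(x)\le|x|+c$. So $(X,d)$ is admissible, and Theorem 4 applies. Finally, $\max\{d(x,y),d(y,x)\}$ is the required value. ∎

**Theorem 5.** *A metric space $(X,\rho)$ embeds isometrically in $(\mathbb P,dp^*)$ iff it is countable, $\rho$ is integer-valued, and there is a constant $c$ such that $\operatorname{diam}B(R)\le R+c$ for all $R\ge0$.*

*Proof.* For necessity, apply Proposition 1 with $O$ the image of $o$. For sufficiency, take $c$ to be a positive integer. The hypothesis says that $\rho(x,y)\le\max\{|x|,|y|\}+c$, so Lemma 6 gives an isometric embedding. ∎

For example, $\mathbb N$ embeds isometrically, and so does every bounded countable integer-valued metric space. The line $\mathbb Z$ does not. We can say exactly how far a space is from being realized. Countability and uniform discreteness are clearly necessary for an embedding of finite distortion.

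**Theorem 6.** *Let $(X,\rho)$ be a countable uniformly discrete metric space. The infimum of the distortions of its embeddings in $(\mathbb P,dp^*)$ is*
$$\kappa(X)=\max\Big\{1,\ \limsup_{R\to\infty}\frac{\operatorname{diam}B(R)}{R}\Big\}\le2.$$
*If $\rho$ is integer-valued, some embedding has distortion at most 2.*

*Proof.* Suppose that $\lambda\rho(x,y)\le dp^*(P_x,P_y)\le K\lambda\rho(x,y)$ for all $x,y$. For $x,y\in B(R)$, Proposition 1 gives $\lambda\rho(x,y)\le K\lambda R+\beta(P_o)$. Dividing by $\lambda R$ and letting $R$ grow, we get $K\ge\kappa(X)$.

Conversely, let $K>\kappa(X)$. Choose an integer $c\ge1$ such that $\operatorname{diam}B(R)\le KR$ for $R\ge c$. Then for all $x,y$,
$$\rho(x,y)\le K\big(\max\{|x|,|y|\}+c\big).$$
Let $\varepsilon>0$ be a lower bound for the non-zero distances, and let $N$ be a positive integer. The function $\lceil N\rho\rceil$ is an integer-valued metric. Apply Lemma 6 to it, with the constant $Nc$. For $x\neq y$ we obtain
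$$\frac NK\,\rho(x,y)\le dp^*(P_x,P_y)\le N\rho(x,y)+1\le\Big(N+\frac1\varepsilon\Big)\rho(x,y).$$
The distortion is at most $K(1+1/(N\varepsilon))$, which tends to $K$ as $N$ grows.

Finally, $\rho(x,y)\le2\max\{|x|,|y|\}$ for all $x,y$. This gives $\kappa(X)\le2$. If $\rho$ is integer-valued, it also shows that Lemma 6 with $c=1$ yields $\rho/2\le dp^*\le\rho$. ∎

## 7 Related Work and Examples

The closest earlier results concern orders. The homomorphism order of finite graphs contains every countable partial order [5], and this remains true for oriented paths [6]. Recently Long obtained the same conclusion for quantum homomorphisms [10]. Such results prescribe only which pairs are comparable. For programs, this is the case of Theorem 4 in which $d(x,y)=1$ for $x>y$ and $d(x,y)=\infty$ for $x\not\ge y$. Theorem 4 prescribes the number of steps as well, and it says exactly when this is possible.

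We have taken from Fiala, Hubička and Long [3] the idea of enumerating the points and treating earlier and later points separately, as well as the use of cycles of prime length. Their proof first assigns a single integer to each point, so as to represent an order with finite up-sets, and then passes to finite sets of integers. Theorem 3 shows that the metric version of the first step is false for clauses. This is why Definition 2 gives each point a family of marks.

Universal spaces of Urysohn type have been presented by finite objects [7] and extended to quasi-metrics [12]. There the distance is designed to be universal, while $dp$ is given in advance.

Theorem 6 has a counterpart in the Banach space $c_0$. Aharoni [1] embedded every separable metric space in it with bounded distortion, and Kalton and Lancien [9] proved that the best constant is 2. A condition of the form $\rho(x,y)\le K\max\{\phi(x),\phi(y)\}$, with $\phi$ a 1-Lipschitz function, appears in their study of the positive cone of $c_0$. The comparison of interlaced and separated sets in Theorem 2 comes from Kalton's proof that $c_0$ does not embed coarsely in a reflexive space [8].

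Table 1 compares clauses and programs on some examples. It uses three standard facts. The random graph contains every countable metric space with distances in $\{0,1,2\}$, and so it contains $X_2$. The integer Urysohn space contains every countable integer-valued metric space, and so it contains $\mathbb Z$ and all the $X_k$. Finally, $\kappa(\mathbb Z)=2$.

**Table 1.** Least distortion in clauses and in programs

| Metric space | $(\mathbb C,\delta^*)$ | $(\mathbb P,dp^*)$ |
|---|---|---|
| Finite, integer-valued | isometric, given a function symbol of arity $\ge 2$ | isometric |
| Random graph | at least 2 | isometric |
| $X_k$ | at least $k$ | isometric |
| $\mathbb Z$ | at least 2 | exactly 2 |
| Integer Urysohn space | no finite distortion | exactly 2 |

The lower bound for $\mathbb Z$ in clauses follows from the one in programs, since $dp(\{C\},\{D\})=\delta(C,D)$ for non-empty clauses.

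## 8 Conclusions and Future Work

We have described all the subspaces of $(\mathbb P,dp)$ and all the metric subspaces of $(\mathbb P,dp^*)$. In particular, every finite quasi-metric space with values in $\mathbb N\cup\{\infty\}$ occurs among definite programs. So a learning system which compares finitely many arbitrary programs by $dp$ can rely on no property of their table of distances beyond integrality and the quasi-metric axioms. On infinite families the bound on the number of steps does matter, and it is the source of the sharp constant 2.

We have not characterized the infinite subspaces of $(\mathbb C,\delta)$; Theorems 2 and 3 show that admissibility is not enough for them. We also leave open whether Theorem 1 holds for predicates of bounded arity without a function symbol of arity at least two. Finally, the programs of Definition 2 contain redundant literals and clauses, which $dp$ takes into account. It would be interesting to know which spaces remain when all redundancy is forbidden.
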